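# The price of the two-step extragradient method: last-iterate rates for monotone equilibrium problems in a real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dimension-free bounds on the residual of the last iterate for monotone equilibrium problems whose bifunction satisfies the Lipschitz-type condition with constants $c_1,c_2$. The extragradient method with step $\lambda\le 1/(4c_1)$, $\lambda<1/(2c_2)$ has the rate $O(n^{-1/2})$. We then consider the two-step method, with or without a half-space step, with constant inertia below $\sqrt5-2$ and a constant step inside its known convergence range. We prove that it has a polynomial rate, but that its best exponent is strictly smaller than $1/2$. The deficit is of exact order $\lambda$. Even when the step is tuned to the number of iterations, the worst-case residual divided by the step is of exact order $(\log n)/\sqrt n$. In contrast, for monotone Lipschitz variational inequalities the extragradient method and the plain two-step method are both known to have exponent $1/2$.

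*Key words and phrases.* Equilibrium problem, extragradient method, two-step proximal method, inertial method, Lipschitz-type condition, last-iterate rate.

## 1. Introduction

The equilibrium problem [4] contains variational inequalities, saddle point problems and Nash games as special cases. Much of its algorithmic theory rests on the Lipschitz-type condition of Mastroeni [14]. Under this condition, Quoc, Muu and Nguyen [17] extended Korpelevich's extragradient method [11] to bifunctions. Their method uses two new functions $f(x,\cdot)$ in each iteration. Following Popov [16], Lyashko and Semenov [13] introduced a two-step method which needs only one.

Yordsorn, Kumam and Rehman [19] added inertia [1] to the two-step method and replaced one feasible set by a half-space, as in [6]. They studied weak convergence and compared the three methods numerically. Their comparison raises the question of whether the cheaper iteration costs anything in the rate of convergence.

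For all these methods, the usual convergence proofs show that *some* iterate among the first $n$ has residual $O(n^{-1/2})$. Bounding the *last* iterate is harder. For monotone Lipschitz variational inequalities, the last-iterate rate $O(n^{-1/2})$ holds for both Korpelevich's and Popov's methods [5, 9], and a rotation shows that it is sharp (see [8]).

For bifunctions, the closest result is that of Latafat, Tatarenko and Bemporad [12]. They obtain this rate for an extragradient scheme for differentiable games with Lipschitz coupling, under a linearization condition. Their smoothness assumption is stronger than the Lipschitz-type condition, while their linearization condition is weaker than monotonicity of the bifunction. We know of no earlier last-iterate rate for these methods on the whole class of monotone Lipschitz-type bifunctions.

We show that on this class the methods behave differently. For constant parameters in the ranges stated in Section 3, the following hold.

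* The extragradient method has exponent $1/2$ (Theorem 3.1).
* The two-step method, with or without inertia and the half-space, has a positive exponent which is at least $1/2-\kappa_2\lambda$ (Theorem 3.2).
* Its exponent is at most $1/2-\kappa_1\lambda$, where $\kappa_1>0$ (Theorem 4.1). This holds already for continuous unconstrained problems, the example for iteration $n$ having dimension $O(\log n)$.

The first proof uses the regularized gap function [15] as a Lyapunov function, as does [12]. The second compares the iterates with exact proximal orbits. It ends with a recursion over suffixes of the run, a device that Shamir and Zhang [18] used for stochastic gradient descent. Upper bounds with step-dependent exponents also occur in that setting [2]. The third proof accumulates perturbations over many time scales, as do the logarithmic lower bounds in [10]. In our example the accumulation is multiplicative.

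Section 2 collects the tools. Section 3 contains the algorithms and the upper bounds, and Section 4 constructs the worst-case examples.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and $N_C$ is its normal cone.

**Definition 2.1.** For $f:\mathbb H\times\mathbb H\to\mathbb R$, the set $EP(f,C)$ consists of all $x^*\in C$ such that $f(x^*,y)\ge0$ for every $y\in C$. The bifunction is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

**Lemma 2.1** ([3]). *Let $g:\mathbb H\to\mathbb R$ be convex and lower semicontinuous. A point $\bar x\in C$ minimizes $g+\frac12\|w-\cdot\|^2$ over $C$ if and only if*
$$g(z)-g(\bar x)\ge\langle w-\bar x,z-\bar x\rangle\qquad\forall z\in C.$$
*In that case $w-\upsilon-\bar x\in N_C(\bar x)$ for some $\upsilon\in\partial g(\bar x)$.*

For a fixed step $\lambda>0$ and $u\in C$, put
$$\mathcal Au=\{v\in\mathbb H:\ \lambda f(u,y)\ge\langle v,y-u\rangle\ \ \forall y\in C\}.$$
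The zeros of $\mathcal A$ are the points of $EP(f,C)$. If $f$ is monotone, adding two defining inequalities shows that $\mathcal A$ is a monotone operator.

**Lemma 2.2** ([4, 7]). *Let $f$ be monotone on $C$, zero on the diagonal of $C$, upper semicontinuous along segments of $C$ in its first argument, and convex and lower semicontinuous in its second. For every $x\in\mathbb H$ and $\tau>0$ there is a unique pair $u\in C$, $v\in\mathcal Au$ with $u+\tau v=x$.*

For $\tau=1$ we write $u=Jx$.

## 3. Last-iterate rates for monotone equilibrium problems

**Assumption 1.** The set $EP(f,C)$ is nonempty, and the following conditions hold.

* $A_1$. $f(x,x)=0$ for $x\in C$, and $f$ is monotone on $C$.
* $A_2$. There are $c_1,c_2>0$ such that, for $x,y\in C$ and $z\in\mathbb H$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
* $A_3$. For $y\in C$, the function $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
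* $A_4$. For $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

**Algorithm 1** (extragradient method). Choose $x_0\in C$. For $n\ge0$ put $w_n=x_n$ and compute
$$y_n=\arg\min_{y\in C}\{\lambda f(x_n,y)+\tfrac12\|w_n-y\|^2\},\qquad x_{n+1}=\arg\min_{y\in C}\{\lambda f(y_n,y)+\tfrac12\|w_n-y\|^2\}.$$

**Algorithm 2** (two-step method). Choose $x_{-1},x_0\in\mathbb H$ and $y_{-1}\in C$. For $n\ge0$ perform the following steps.

*Step 1.* Put $w_n=x_n+\alpha(x_n-x_{n-1})$ and compute
$$y_n=\arg\min_{y\in C}\{\lambda f(y_{n-1},y)+\tfrac12\|w_n-y\|^2\}.$$

*Step 2.* Take $\upsilon_{n-1}\in\partial f(y_{n-1},\cdot)(y_n)$ with $w_n-\lambda\upsilon_{n-1}-y_n\in N_C(y_n)$. Let $C_n$ be either $C$ or
$$H_n=\{z:\langle w_n-\lambda\upsilon_{n-1}-y_n,z-y_n\rangle\le0\}\supset C.$$

*Step 3.* Compute
$$x_{n+1}=\arg\min_{y\in C_n}\{\lambda f(y_n,y)+\tfrac12\|w_n-y\|^2\}.$$

For Algorithm 2 we fix $\alpha$ and $\lambda_0$ in the range of [19], with a strict inequality:
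$$0\le\alpha<\sqrt5-2,\qquad 0<\lambda\le\lambda_0<\frac{\frac12-2\alpha-\frac12\alpha^2}{c_2(1-\alpha)^2+2c_1(1+\alpha+\alpha^2+\alpha^3)}.\tag{3.1}$$
In particular, $\lambda(4c_1+2c_2)<1$.

**Remark 3.1.** The choice $\alpha=0$, $C_n=C$ gives the method of [13]. The choice $C_n=H_n$ gives that of [19] with constant inertia and one adjustment. In [19], the problem defining $y_n$ is centred at $x_n$ while $H_n$ is built from $w_n$, so $H_n$ need not contain $C$. We use $w_n$ in both places. The two versions agree when $\alpha=0$.

We measure accuracy by the first stopping quantity of [19],
$$R_n=\big(\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2\big)^{1/2}.$$
Write $a_i=\lambda c_i$. Let $\hat y_n=x_n$ in Algorithm 1 and $\hat y_n=y_{n-1}$ in Algorithm 2, and put
$$p_n=w_n-x_{n+1},\quad e_n=x_{n+1}-y_n,\quad \delta_n=y_n-\hat y_n,\quad S_n=(1-a_2)\|e_n\|^2-a_1\|\delta_n\|^2.$$

**Lemma 3.1.** *Under Assumption 1, both algorithms satisfy $S_n\le0$ and*
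$$S_n\le\langle p_n-v,y_n-u\rangle\qquad\forall u\in C,\ v\in\mathcal Au.\tag{3.2}$$

*Proof.* Lemma 2.1, or the definition of $H_n$ when $x_{n+1}\notin C$, gives
$$\lambda f(\hat y_n,x_{n+1})-\lambda f(\hat y_n,y_n)\ge\langle p_n+e_n,e_n\rangle.$$
By $A_2$, it follows that $\lambda f(y_n,x_{n+1})\ge\langle p_n,e_n\rangle+S_n$. For $u\in C$, the optimality of $x_{n+1}$ now yields
$$\lambda f(y_n,u)\ge\lambda f(y_n,x_{n+1})+\langle p_n,u-x_{n+1}\rangle\ge\langle p_n,u-y_n\rangle+S_n.$$
Taking $u=y_n$ gives $S_n\le0$. For (3.2), use $\lambda f(y_n,u)\le-\lambda f(u,y_n)\le\langle v,u-y_n\rangle$. ∎

### 3.1. The extragradient method

**Theorem 3.1.** *Let Assumption 1 hold, with $\lambda c_1\le\frac14$ and $\lambda c_2<\frac12$. For every $x^*\in EP(f,C)$ and $n\ge1$, Algorithm 1 satisfies*
$$R_n\le\frac{4\|x_0-x^*\|}{(1-2\lambda c_2)\sqrt n}.$$

*Proof.* Define
$$V(x)=\max_{u\in C}\{-\lambda f(x,u)-\tfrac12\|x-u\|^2\}.$$
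Write $x,y,z,p,e$ for $x_n,y_n,x_{n+1},p_n,e_n$. Strong convexity of the first subproblem gives
$$V(x)\ge\tfrac12\|x-y\|^2,\qquad -\lambda f(x,z)\le V(x)+\tfrac12\|p\|^2-\tfrac12\|e\|^2.\tag{3.3}$$
Condition $A_2$ and the optimality of $z$ give, for $u'\in C$,
$$\lambda f(z,u')\ge\langle p,u'-z\rangle-a_1\|e\|^2-a_2\|u'-z\|^2.\tag{3.4}$$

Let $u\in C$ and $h=u-z$. We apply (3.4) at the midpoint $u'=(u+x)/2$, for which $u'-z=(h+p)/2$. By convexity and monotonicity,
$$-f(z,u)\le f(z,x)-2f(z,u')\le-f(x,z)-2f(z,u').$$
Inserting (3.3) and (3.4), we obtain
$$-\lambda f(z,u)-\tfrac12\|h\|^2\le V(x)-(\tfrac12-2a_1)\|e\|^2-\tfrac12(1-a_2)\|h+p\|^2.$$
Hence $V(x_{n+1})\le V(x_n)$.

Inequality (3.4) and $\|p_n\|^2\le2R_n^2$ also give
$$V(x_{n+1})\le a_1\|e_n\|^2+\frac{\|p_n\|^2}{2(1-2a_2)}\le\frac{5R_n^2}{4(1-2a_2)}.$$
By (3.2) with $(u,v)=(x^*,0)$,
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-2a_1)\|x_n-y_n\|^2-(1-2a_2)\|e_n\|^2,$$
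so $\sum_nR_n^2\le2\|x_0-x^*\|^2/(1-2a_2)$. Finally, $S_n\le0$ and (3.3) imply $R_n^2\le4V(x_n)$. Therefore
$$nR_n^2\le4\sum_{k=1}^nV(x_k)\le\frac{10\|x_0-x^*\|^2}{(1-2a_2)^2}.\qquad∎$$

The steps allowed in Theorem 3.1 include all those in (3.1).

### 3.2. The two-step method

In this subsection, $K$ denotes positive constants depending only on $\alpha,\lambda_0,c_1,c_2$. Put
$$\mu=\frac1{1-\alpha},\qquad d_n=x_n-x_{n-1},\qquad z_n=\mu(x_n-\alpha x_{n-1}),$$
$$Q_n=\|d_n\|^2+\|d_{n+1}\|^2+\|e_{n-1}\|^2+\|e_n\|^2.$$
Then
$$p_n=\alpha d_n-d_{n+1},\qquad z_{n+1}=z_n-\mu p_n,\qquad\delta_n=d_{n+1}-e_n+e_{n-1}.$$
Consequently $\|p_n\|^2\le2Q_n$, $\|\delta_n\|^2\le3Q_n$ and $R_n^2\le KQ_n$.

These quantities make sense for any two sequences $\{x_n\},\{y_n\}$ in $\mathbb H$. We need the energy estimate of [19] in this generality.

**Lemma 3.2.** *Under (3.1) there are $M_1,M_2,\kappa>0$, depending only on $\alpha,\lambda_0,c_1,c_2$, such that for any two sequences the quantity*
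$$E_n=(1-\alpha)\|z_n\|^2+M_1\|d_n\|^2+M_2\|e_{n-1}\|^2$$
*satisfies*
$$E_{n+1}-E_n+\kappa Q_n\le2S_n-2\langle p_n,y_n\rangle.$$

*Proof.* Since $S_n$ is nonincreasing in $\lambda$, we may assume $\lambda=\lambda_0$. Put $\beta=\alpha\mu$. Expanding the squares gives
$$(1-\alpha)(\|z_{n+1}\|^2-\|z_n\|^2)=\|x_{n+1}\|^2-\|w_n\|^2+\beta(\|d_{n+1}\|^2-\alpha^2\|d_n\|^2).$$
The right side equals $2S_n-2\langle p_n,y_n\rangle-\Gamma_n$, where
$$\Gamma_n=\|w_n-y_n\|^2+(1-2a_2)\|e_n\|^2-2a_1\|\delta_n\|^2-\beta(\|d_{n+1}\|^2-\alpha^2\|d_n\|^2).$$

Let $L=4a_1(1+\alpha)$ and $2\sigma=1-2a_2-L$. Condition (3.1) says that $\sigma(1-\alpha)^2>\alpha(1+\alpha)+L\alpha$. Choose $\sigma'\in(0,\sigma)$ such that
$$\nu:=\sigma'(1-\alpha)^2-\alpha(1+\alpha)-L\alpha>0.$$
Put $M=\sigma'(1-\alpha)-\beta$. Then $M>0$ and $M-\nu=\alpha(\sigma'(1-\alpha)+L-\alpha\beta)\ge0$.

Convexity of the squared norm gives
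$$\|\delta_n\|^2\le2\|w_n-y_n\|^2+2(1+\alpha)(\|e_{n-1}\|^2+\alpha\|d_n\|^2),$$
$$2R_n^2\ge\|p_n\|^2\ge(1-\alpha)(\|d_{n+1}\|^2-\alpha\|d_n\|^2).$$
Using these in turn,
$$\begin{aligned}\Gamma_n&\ge2\sigma R_n^2+L(\|e_n\|^2-\|e_{n-1}\|^2)-L\alpha\|d_n\|^2-\beta(\|d_{n+1}\|^2-\alpha^2\|d_n\|^2)\\&\ge2(\sigma-\sigma')\|e_n\|^2+L(\|e_n\|^2-\|e_{n-1}\|^2)+M\|d_{n+1}\|^2-(M-\nu)\|d_n\|^2.\end{aligned}$$
The claim follows with $M_1=M-\nu/2$, $M_2=L+\sigma-\sigma'$ and $\kappa=\min\{\nu/2,\sigma-\sigma'\}$. ∎

For a run of Algorithm 2 and $x^*\in EP(f,C)$, put
$$D=\|x_0-x^*\|+\|x_0-x_{-1}\|+\|x_0-y_{-1}\|.$$
Applying Lemma 3.2 to $\{x_n-x^*\},\{y_n-x^*\}$ and using (3.2), we get
$$\sum_{n\ge0}Q_n\le KD^2.\tag{3.5}$$

The next lemma bounds the later steps by any single earlier one. The coefficient $1/2$ in (3.7) is what brings the exponent close to $1/2$.

**Lemma 3.3.** *Let Assumption 1 and (3.1) hold, and fix $n$. For $0\le k\le n$ put*
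$$t_k=n+1-k,\qquad s_k=\|p_k\|^2+2t_k^{-1/3}Q_k.$$
*Then, for $0\le m\le n$ and $t=t_m$, Algorithm 2 satisfies*
$$\sum_{k=m}^nQ_k\le Kts_m,\tag{3.6}$$
$$\sum_{k=m}^nt_ks_k\le\frac{t^2}2\big(1+K\lambda+Kt^{-1/3}\big)s_m.\tag{3.7}$$

*Proof.* **Step 1: an exact orbit.** Let $\tau=t^{1/3}$, and choose $v\in\mathcal Au$ with $u+\tau v=y_m$. By (3.2),
$$-3a_1Q_m\le S_m\le\tau\langle p_m-v,v\rangle\le\tfrac\tau2(\|p_m\|^2-\|v\|^2).$$
Since $a_1<1/4$, this gives $\|v\|^2\le s_m$.

Put $u_{m-2}=u+2\mu v$, $u_{m-1}=u+\mu v$, $u_m=u$, and
$$u_{k+1}=J\big(u_k+\alpha(u_k-u_{k-1})\big)\qquad(k\ge m).$$
Let $h_k=u_k-u_{k-1}$ and $v_k=\alpha h_k-h_{k+1}$. Then $v_{m-1}=v$, and $v_k\in\mathcal Au_{k+1}$ for all $k\ge m-1$.

Apply Lemma 3.2 with $h_k$ in place of $x_k$ and $h_{k+1}$ in place of $y_k$. For this pair the vectors $e_k$, $p_k$ and $z_k$ become $0$, $v_k-v_{k-1}$ and $-\mu v_{k-1}$, and the energy at index $m$ is $\mu\|v\|^2$. The right side in Lemma 3.2 is nonpositive because $\mathcal A$ is monotone. With $\kappa'=\kappa/(2\mu)$, summation gives
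$$\|v_k\|^2+\kappa'\sum_{j=m}^k\|v_j-v_{j-1}\|^2\le\|v\|^2.\tag{3.8}$$
By induction we also get $\|h_k\|\le\mu\|v\|$.

**Step 2: comparison.** Let a tilde mark the quantities formed from
$$\tilde x_k=x_k-u_k,\qquad\tilde y_k=y_k-u_{k+1}.$$
Then $\tilde e_k=e_k$, $\tilde p_k=p_k-v_k$ and $\tilde\delta_k=\delta_k-h_{k+1}$. By (3.2), $S_k\le\langle\tilde p_k,\tilde y_k\rangle$. Lemma 3.2 and Young's inequality give
$$\tilde E_{k+1}-\tilde E_k+\kappa\tilde Q_k\le2a_1(\|\delta_k\|^2-\|\tilde\delta_k\|^2)\le\tfrac\kappa2\tilde Q_k+K\lambda s_m.$$
Moreover, $\tilde x_m=e_m-d_{m+1}+\tau v$ and $\tilde d_m=d_m+\mu v$, so
$$\tilde E_m\le K(\tau^2\|v\|^2+Q_m)\le K\tau^2s_m.$$
Writing $G=(t^{2/3}+\lambda t)s_m$, we conclude that
$$\max_{m\le k\le n+1}\|\tilde z_k\|^2+\sum_{k=m}^n\tilde Q_k\le KG.\tag{3.9}$$
Since $Q_k\le2\tilde Q_k+K\|v\|^2$, this proves (3.6).

**Step 3: the weighted sum.** We expand $\|p_k\|^2=\|v_k\|^2+2\langle v_k,\tilde p_k\rangle+\|\tilde p_k\|^2$. By (3.8) and (3.9),
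$$\sum_{k=m}^nt_k\|v_k\|^2\le\frac{t(t+1)}2s_m-\frac{\kappa'}2\sum_{j=m}^nt_j^2\|v_j-v_{j-1}\|^2,\qquad\sum_{k=m}^nt_k\|\tilde p_k\|^2\le KtG.$$
For the cross term, summation by parts gives
$$P_j:=\sum_{k=j}^nt_k\tilde p_k=\frac1\mu\Big(t_j\tilde z_j-\sum_{k=j+1}^{n+1}\tilde z_k\Big),\qquad\|P_j\|\le Kt_j\sqrt G.$$
As $\|v\|^2\le G$, Young's inequality yields
$$\begin{aligned}2\sum_{k=m}^nt_k\langle v_k,\tilde p_k\rangle&=2\langle v,P_m\rangle+2\sum_{j=m}^n\langle v_j-v_{j-1},P_j\rangle\\&\le\frac{\kappa'}2\sum_{j=m}^nt_j^2\|v_j-v_{j-1}\|^2+KtG.\end{aligned}$$
Thus $\sum_{k=m}^nt_k\|p_k\|^2\le t^2s_m/2+KtG$. By (3.6), also $2\sum_{k=m}^nt_k^{2/3}Q_k\le Kt^{5/3}s_m$. Adding these two bounds proves (3.7). ∎

**Theorem 3.2.** *Let Assumption 1 and (3.1) hold. There are $K,\theta_0,\kappa_2>0$, depending only on $\alpha,\lambda_0,c_1,c_2$, such that Algorithm 2 satisfies*
$$R_n+\sqrt{Q_n}\le KD\min\{n^{-\theta_0},\,n^{-1/2+\kappa_2\lambda}\}\qquad(n\ge1).$$

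*Proof.* Fix $n$. For $1\le t\le n+1$, put
$$U(t)=\sum_{k=n+1-t}^nQ_k,\qquad Y(t)=\sum_{k=n+1-t}^nt_ks_k.$$
Since $s_m\le4Q_m$, inequality (3.6) gives $U(t)\le K_1t\,(U(t)-U(t-1))$ for a constant $K_1$. Hence
$$U(t-1)\le e^{-1/(K_1t)}U(t).$$
Multiplying over $2\le t\le n+1$ and using (3.5), we get $Q_n\le KD^2n^{-1/K_1}$.

Next, $Y(t)-Y(t-1)=ts_{n+1-t}$. So (3.7), together with $1/(1+a)\ge1-a$, gives
$$Y(t-1)\le\exp\Big(-\frac2t\big(1-K\lambda-Kt^{-1/3}\big)\Big)Y(t).$$
The series $\sum t^{-4/3}$ converges, and $Y(n+1)\le KnD^2$ by (3.5). For a suitable $\kappa_2$, therefore,
$$Q_n\le Y(1)\le KD^2n^{-1+2\kappa_2\lambda}.$$
Since $R_n^2\le KQ_n$, the proof is complete. ∎

## 4. Worst-case examples

We now show that the loss in Theorem 3.2 is real. Fix $\alpha,c_1,c_2$. Let $W_n(\lambda)$ be the supremum of $R_n/D$ over all Hilbert spaces, all problems satisfying Assumption 1, and all runs of Algorithm 2 with $D>0$.

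Our examples have $C=\mathbb H$, so that $H_n=\mathbb H$. They therefore apply to either choice of $C_n$.

### 4.1. Realizing a perturbed linear iteration

Let $\mathbb H$ be finite-dimensional, let $\gamma>0$, and let $B$ be a linear map with $\|B\|\le2\gamma$ and positive definite symmetric part $B_s$. Put $\|g\|_*^2=\langle B_s^{-1}g,g\rangle$, so that
$$\langle g,h\rangle\le\tfrac12\|g\|_*^2+\tfrac12\langle Bh,h\rangle.\tag{4.1}$$

Consider points $x_{-2},\dots,x_{N+2}$ and $y_{-1},\dots,y_{N+1}$. Let $\Omega$ be the convex hull of these points and $0$. We keep the notation $w_k,p_k,d_k,e_k,\delta_k$ of Section 3.2. For $-1\le k\le N$, define
$$g_k=w_k-x_{k+1}-By_k,\qquad g_k'=w_{k+1}-y_{k+1}-By_k,$$
$$\ell_k(u)=\langle g_k,u-x_{k+1}\rangle,\qquad\ell_k'(u)=\langle g_k',u-y_{k+1}\rangle+\max\{0,\ell_k(y_{k+1})\},$$
$$\varepsilon_k=\tfrac12\max\{\|g_k\|_*^2,\|g_k'\|_*^2\}.$$
The vectors $g_k,g_k'$ measure the deviation from the two-step method for $\langle Bx,u-x\rangle$.

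**Lemma 4.1.** *Suppose that:*

*(i) the points $y_k$ are distinct vertices of $\Omega$, different from $0$ and from every $x_l$;*

*(ii) $\varepsilon_k<\gamma\|y_k-y_{k-1}\|^2$ for $0\le k\le N$;*

*(iii) for $-1\le k\le N$,*
$$\ell_k(y_k)<-\frac{\|g_k\|^2}{4\gamma},\qquad\ell_k'(y_k)<-\frac{\|g_k'\|^2}{4\gamma},\qquad\ell_k'(x_{k+1})\le0.$$

*Then there is a continuous bifunction $F$ which satisfies Assumption 1 on $C=\mathbb H$ with both constants equal to $4\gamma$ and has $0$ as an equilibrium. Algorithm 2 for $\lambda f=F$, started at $x_{-1},x_0,y_{-1}$, generates $y_0,\dots,y_N$ and $x_1,\dots,x_{N+1}$.*

*Proof.* We put a narrow spike at each $y_k$. It will be absent from $F(y_{k-1},\cdot)$, and it will compensate for the perturbation of $F(y_k,\cdot)$ in the monotonicity inequality.

**The perturbations.** For $-1\le k\le N$, let $U_k$ be the closed ball of radius $\varrho$ about $y_k$, and put
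$$\varphi_k=\max\{0,\ell_k,\ell_k'\},\qquad m_k=\min\{\varepsilon_k,\ \gamma\operatorname{dist}(\cdot,U_k)^2\}.$$
Choose $\varrho$ so small that the following hold:

* the balls are disjoint and contain neither $0$ nor any $x_l$;
* the two strict inequalities in (iii) hold throughout $U_k$;
* $m_k(y_{k-1})=\varepsilon_k$ for $k\ge0$.

For $x\in U_k$ we then have $\ell_k(u)\le\langle g_k,u-x\rangle-\|g_k\|^2/(4\gamma)$, and likewise for $\ell_k'$. Young's inequality and (4.1) give
$$0\le\varphi_k(u)\le\gamma\operatorname{dist}(u,U_k)^2,\qquad\varphi_k(u)\le m_k(u)+\tfrac12\langle B(u-x),u-x\rangle\quad(x\in U_k).\tag{4.2}$$

**The spikes.** By (i), there is an affine function $q_k$ with $q_k(y_k)=1$, with $q_k\le1$ on $\Omega$, and with $q_k\le0$ at all points of $\Omega$ whose distance from $y_k$ is at least $\varrho/2$. Put
$$\Phi=\Big(\max_k\|\nabla q_k\|+\frac2\varrho\Big)\operatorname{dist}(\cdot,\Omega),\qquad b_k=\max\{q_k-\Phi,0\}.$$
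If $\bar u$ is the projection of $u$ onto $\Omega$, then
$$q_k(u)-\Phi(u)\le q_k(\bar u)-2\|u-\bar u\|/\varrho.$$
Hence $0\le b_k\le1$, $b_k(y_k)=1$, and $b_k$ vanishes outside $U_k$. In particular $\sum_kb_k\le1$. Also, $b_k+\Phi=\max\{q_k,\Phi\}$ is convex.

**The bifunction.** With $\Psi=\sum_k\varepsilon_k(b_k+\Phi)$, define
$$F(x,u)=\langle Bx,u-x\rangle+\Psi(u)-\Psi(x)+\sum_k\big[b_k(x)\varphi_k(u)-b_k(u)m_k(x)\big].\tag{4.3}$$
This function is continuous. Up to a term independent of $u$, it equals
$$\langle Bx,u\rangle+\sum_kb_k(x)\varphi_k(u)+\Theta_x(u),\qquad\Theta_x=\sum_k\big[(\varepsilon_k-m_k(x))(b_k+\Phi)+m_k(x)\Phi\big].$$
The function $\Theta_x$ is convex and nonnegative. Thus $A_3$ and $A_4$ hold. Since $F(0,u)=\Theta_0(u)\ge0$, the origin is an equilibrium.

By (4.2) and the definition of $m_k$, the sum in (4.3) has absolute value at most $\gamma\|x-u\|^2$. Hence $F(x,x)=0$, and
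$$\begin{aligned}F(x,z)-F(x,y)-F(y,z)&\le2\gamma\|x-y\|\|y-z\|+\gamma\big(\|x-z\|^2+\|x-y\|^2+\|y-z\|^2\big)\\&\le4\gamma\big(\|x-y\|^2+\|y-z\|^2\big).\end{aligned}$$
Monotonicity follows from the second inequality in (4.2):
$$F(x,u)+F(u,x)=-\langle B(u-x),u-x\rangle+\sum_kb_k(x)(\varphi_k-m_k)(u)+\sum_kb_k(u)(\varphi_k-m_k)(x)\le0.$$

**The iterates.** By (iii), $\ell_k$ attains the maximum defining $\varphi_k$ at $x_{k+1}$. By its definition, $\ell_k'$ attains that maximum at $y_{k+1}$. The nonnegative function $\Theta_{y_k}$ vanishes at $x_{k+1}$. For $k<N$ it also vanishes at $y_{k+1}$, because $m_{k+1}(y_k)=\varepsilon_{k+1}$. Therefore
$$w_k-x_{k+1}=By_k+g_k\in\partial F(y_k,\cdot)(x_{k+1}),$$
$$w_{k+1}-y_{k+1}=By_k+g_k'\in\partial F(y_k,\cdot)(y_{k+1})\qquad(k<N).$$
Lemma 2.1 completes the proof. ∎

### 4.2. A run whose steps grow

We apply Lemma 4.1 to a family of rotations whose frequencies double. They are set in motion one after another, from the slowest to the fastest. Each adds a fixed proportion to the squared step length.

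**Theorem 4.1.** *Under (3.1) there are $c,\kappa_1>0$, depending only on $c_1,c_2$, such that*
$$W_N(\lambda)\ge c\min\{\lambda,\,N^{-1/2+\kappa_1\lambda}\}\qquad(N\ge1).$$
*For each $N$ and $\lambda$, this bound holds for a run on a continuous bifunction with $C=\mathbb H$ and $\dim\mathbb H\le4+\frac16\log_2N$.*

*Proof.* Let
$$\gamma=\tfrac14\lambda\min\{c_1,c_2\},\qquad I=\lfloor\tfrac1{12}\log_2N\rfloor,\qquad T=2^I.$$
All constants in $O(\cdot)$ and $\asymp$ below are absolute. We regard $\mathbb C$ as a real Euclidean plane. For small $\omega>0$, put
$$\zeta=\omega^2-\mathrm i\omega,\qquad\pi=(1-\alpha)\zeta-\alpha\zeta^2.$$
Then
$$\operatorname{Re}\pi\ge\omega^2/2,\qquad\omega/2\le|\pi|\le2\omega,\qquad1\le|1+\zeta|\le e^{2\omega^2}.$$
Every multiple $X_k$ of the sequence $(1+\zeta)^{-k}$ satisfies
$$(1+\alpha)X_k-\alpha X_{k-1}-X_{k+1}=\pi X_{k+1}.\tag{4.4}$$

In Steps 1–4 we assume that $T$ exceeds a large absolute constant and that $\gamma\ge T^{-1/4}$.

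**Step 1: the points.** Let $\mathbb H=\mathbb C^{I+1}\times\mathbb R^2$. For $0\le j\le I$, let $\omega_j=2^jN^{-1/2}$, with the corresponding numbers $\zeta_j,\pi_j$. Thus $\omega_0\asymp T^{-6}$ and $\omega_I\asymp T^{-5}$. Let $B$ multiply the $j$th complex coordinate by $\pi_j$ and the last plane by $\gamma$. Then $\|B\|=\gamma$, and $B_s$ is positive definite.

Let $\eta=\gamma/K_0$, where $K_0\ge1$ is an absolute constant chosen in Step 3. Put $r_0=1$ and $r_j^2=\eta(1+\eta)^{j-1}$ for $j\ge1$, so that $\sum_{j\le i}r_j^2=(1+\eta)^i$.

Let $\chi$ equal $1$ on $(-\infty,2]$, equal $0$ on $[3,\infty)$, and be affine on $[2,3]$. Define
$$X_k^j=\frac{r_j}{\omega_j}(1+\zeta_j)^{N-k},\qquad\chi_k^j=\chi\big((N-k)\omega_j^2\big),\qquad x_k=\big((\chi_k^jX_k^j)_{j=0}^I,\,0\big).$$
Choose distinct unit vectors $\xi_k$ in the last plane, and put
$$\bar e_k=(T^{-7}-B)d_{k+1},\qquad e_k=\bar e_k+T^{-4}\xi_k,\qquad y_k=x_{k+1}-e_k.$$
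The last components of the $y_k$ are distinct points of a circle, and those of the $x_k$ lie at its centre. Hence condition (i) holds.

**Step 2: local estimates.** Fix $-1\le k\le N$. Let $i\le I$ be the largest index with $(N-k)\omega_i^2\le3/2$, and put $v^2=(1+\eta)^i$. Then $1\le v^2\le T$.

For $k-1\le l\le k+2$, we have $\chi_l^j=1$ if $j\le i$ and $\chi_l^j=0$ if $j\ge i+2$. For every coordinate $j\le i+1$,
$$|X_k^j|\asymp r_j/\omega_j,\qquad X_l^j=X_k^j(1+O(\omega_j)),\qquad\chi_l^j=\chi_k^j+O(\omega_j^2).$$
Since $X_{l-1}^j=(1+\zeta_j)X_l^j$, it follows for $k\le l\le k+2$ that
$$d_l^j=X_k^j\big(\mathrm i\omega_j\chi_k^j+O(\omega_j^2)\big),\qquad\|d_l\|\asymp v,\qquad\|p_k\|\asymp v.\tag{4.5}$$

Put $G_l=p_l-Bx_{l+1}$ for $l\in\{k,k+1\}$. By (4.4),
$$G_l^j=(1+\alpha)(\chi_l^j-\chi_{l+1}^j)X_l^j-\alpha(\chi_{l-1}^j-\chi_{l+1}^j)X_{l-1}^j.$$
This vanishes unless $j=i+1$. In that coordinate $r_j^2=\eta v^2$, and
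$$G_l^j=X_k^j\big(\rho_l+O(\omega_j^3)\big)$$
with a *real* number $\rho_l=O(\omega_j^2)$. The leading terms of $G_l^j$ and $d_{k+2}^j$ are therefore orthogonal. Using $\omega_I^2v^2=O(T^{-9})$, we obtain
$$\|G_l\|_*^2=O(\eta v^2),\qquad\|G_l\|^2+|\langle G_l,d_{k+2}\rangle|=O(T^{-9}).\tag{4.6}$$

Next, $\|\bar e_k\|=O(\omega_Iv)$, $\|B\bar e_k\|=O(\omega_I^2v)$ and $|\pi_j|^2/\operatorname{Re}\pi_j\le8$. Hence
$$\|\bar e_k\|^2+\|B\bar e_k\|^2+\|B\bar e_k\|_*^2+|\langle B\bar e_k,d_{k+2}\rangle|=O(T^{-9}).\tag{4.7}$$

**Step 3: conditions (ii) and (iii).** Substitution in the definitions gives
$$g_k=G_k+B\bar e_k+\gamma T^{-4}\xi_k,$$
$$g_k'=G_{k+1}+B\bar e_k+T^{-7}d_{k+2}+T^{-4}(\xi_{k+1}+\gamma\xi_k).$$
We have $\|T^{-7}d_{k+2}\|_*=O(v/T)$. Together with (4.6) and (4.7), this shows that
$$\varepsilon_k=O\big((\eta+T^{-2})v^2\big).$$
For $k\ge0$, we also have $\|\delta_k\|=\|d_{k+1}\|+O(T^{-4})\asymp v$. Thus (ii) holds once $K_0$ and $T$ are large enough.

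The last plane is orthogonal to the complex coordinates, so
$$\ell_k(y_k)=-\langle g_k,e_k\rangle=-\gamma T^{-8}+O(T^{-9}),\qquad\frac{\|g_k\|^2}{4\gamma}=\frac\gamma4T^{-8}+O(T^{-9}/\gamma).$$
Since $\gamma^2T\ge T^{1/2}$, the first inequality in (iii) follows.

The vectors $g_k,g_k',e_k,e_{k+1}$ all have norm $O(T^{-4})$. Both $y_{k+1}-y_k$ and $y_{k+1}-x_{k+1}$ differ from $d_{k+2}$ by $O(T^{-4})$. By (4.6) and (4.7), we get $\ell_k(y_{k+1})=O(T^{-8})$, and
$$\ell_k'(u)=-T^{-7}\|d_{k+2}\|^2+O(T^{-8})\qquad\text{for }u\in\{y_k,x_{k+1}\}.$$
On the other hand, $\|g_k'\|^2/\gamma=O(T^{-31/4})$ and $\|d_{k+2}\|\asymp v\ge1$. This proves the other two inequalities in (iii).

**Step 4: the residual.** Take $F$ from Lemma 4.1 and let $f=F/\lambda$. It satisfies Assumption 1 with the constants $c_1,c_2$.

At $k=0$ only the coordinate $j=0$ is nonzero, so $D=O(\sqrt N)$ for $x^*=0$. At $k=N$ we have $i=I$, and (4.5) gives
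$$\sqrt2R_N\ge\|p_N\|\asymp(1+\eta)^{I/2}\ge2^{\eta I/2}\ge\tfrac12N^{\eta/24}.$$
This proves the claim with $\kappa_1=\min\{c_1,c_2\}/(96K_0)$.

**Step 5: the remaining cases.** If $T$ is bounded or $\gamma<T^{-1/4}$, then $N^{\kappa_1\lambda}$ is bounded by an absolute constant, and one rotation suffices.

Let $\omega$ be a small absolute multiple of $\min\{\gamma,N^{-1/2}\}$. On $C=\mathbb H=\mathbb C$, put
$$a=\frac{\pi}{1-\pi\zeta},\qquad\lambda f(x,u)=\langle ax,u-x\rangle.$$
Since $a=\pi+O(\omega^3)$, we have $\operatorname{Re}a\ge0$ and $|a|\le\gamma$. So Assumption 1 holds.

By (4.4), the points $x_k=(1+\zeta)^{-k}$ and $y_k=(1-\pi\zeta)x_{k+1}$ satisfy
$$w_k-y_k=ay_{k-1},\qquad w_k-x_{k+1}=ay_k.$$
They form a run of Algorithm 2 with $D=O(1)$ and $\|p_N\|\asymp\omega$. This completes the proof. ∎

**Corollary 4.1.** *Under (3.1), let*
$$\theta(\lambda)=\sup\{\theta:\ \sup_nn^\theta W_n(\lambda)<\infty\}$$
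*be the worst-case last-iterate exponent of Algorithm 2. Then*
$$0<\max\{\theta_0,\tfrac12-\kappa_2\lambda\}\le\theta(\lambda)\le\tfrac12-\kappa_1\lambda<\tfrac12.$$
*Moreover, with constants depending only on $\alpha,\lambda_0,c_1,c_2$,*
$$\inf_{0<\lambda\le\lambda_0}\frac{W_n(\lambda)}\lambda\asymp\frac{\log n}{\sqrt n}\qquad(n\ge3).$$

*Proof.* The first statement combines Theorems 3.2 and 4.1. For the upper bound in the second, take $\lambda=\lambda_0/\log n$ in Theorem 3.2. For the lower bound, use $n^{\kappa_1\lambda}\ge\kappa_1\lambda\log n$ in Theorem 4.1. ∎

We divide by $\lambda$ because $R_n$ can be made small merely by shortening the step. For Algorithm 1, the same normalized quantity is $O(n^{-1/2})$ by Theorem 3.1.

**Remark 4.1.** The loss also appears in the proximal residual $\|w_n-Jw_n\|$, which does not involve the iterate $y_n$. Put $u=Jw_n$. Inequality (3.2) gives
$$\|u-x_{n+1}\|^2+\langle u-x_{n+1},e_n\rangle\le-S_n.$$
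Hence $\|w_n-Jw_n\|^2\le KQ_n$, and Theorem 3.2 applies to this residual.

When $x_{n+1}\in C$, add the optimality inequalities for $x_{n+1}$ and $u$. Conditions $A_1$ and $A_2$ then give
$$(1-a_2)\|u-x_{n+1}\|^2\le a_1\|e_n\|^2.$$
In our examples $\|e_N\|\le\|p_N\|/2$, so $\|w_N-Jw_N\|\ge\|p_N\|/2$. Thus Theorem 4.1 applies as well.

## 5. Conclusion

On monotone Lipschitz-type equilibrium problems, and in the parameter ranges considered, the extragradient method keeps the last-iterate rate that it has for variational inequalities. The two-step method loses a power of $n$ whose exponent is of the order of the step. No constant inertia in the range (3.1) removes this loss, and neither does the half-space step.

The loss is a worst-case statement about the last iterate. By (3.5), the best of the first $n$ iterates still has residual $O(n^{-1/2})$. Our examples are nonsmooth and depend on $n$, and we have not determined the exact value of $\theta(\lambda)$.
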